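# How heavy must the gadgets of a parallel Boltzmann Machine be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Faassen showed that all neurons of a Boltzmann machine may be updated at once if a triangle of weight $K_i>d_i/2$ is attached to every neuron $i$, where $d_i$ is the total absolute weight of its links. We ask what becomes of this construction when neurons miss clock ticks or read outdated states, so that his pseudo energy no longer describes the machine. We prove that $K_i\ge d_i/2$ still forces the zero temperature limit of the stationary distribution onto the minima, for every activation probability $0<\alpha<1$ and all bounded delays. The constant $1/2$ is optimal for each such $\alpha$. For $\alpha=1$ without delays the optimal constant is $1/4$, and we determine it for every graph. Finally we move the triangles from the neurons to the links. For every $\delta>0$ this gives a larger machine that converges correctly in all these cases. For $0<\alpha<1$ it finds a minimum in expected time $O(e^{(\Gamma+\delta)/T})$ as $T\to0$, where $\Gamma$ is the critical depth of the original sequential machine.

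## 1 Introduction

Let $\mathcal B$ be a Boltzmann machine with $n$ neurons, a symmetric weight matrix $W\ne0$ with zero diagonal, and energy

$$\mathcal H_x=-\tfrac12x^TWx,\qquad x\in\{-1,1\}^n .$$

We put $d_i=\sum_j|w_{ij}|$ and fix a delay bound $D\ge0$. If $X(t)$ is the configuration at time $t$, a trial at temperature $T$ has three steps:

1. a set $A$ of active neurons and delays $\tau_{kl}\in\{0,\dots,D\}$ are drawn, independently of the past, from a fixed law that does not depend on $T$ (the *schedule*)
2. every active neuron $k$ reads the field $h=\sum_lw_{kl}X_l(t-\tau_{kl})$
3. the active neurons flip independently, neuron $k$ with probability $1/(1+\exp(2X_k(t)h/T))$

A schedule is *regular* if $A=\emptyset$ and every $A=\{k\}$ have positive probability. In the *$\alpha$-machine* we have $D=0$, and each neuron is active independently with probability $\alpha$. This schedule is regular for $0<\alpha<1$. For $\alpha=1$ we get the *full parallel machine*.

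We will add hidden neurons to $\mathcal B$. The enlarged machine is called *correct* if, as $T\to0$, the stationary distribution of the original $n$ neurons concentrates on the minima of $\mathcal H$, and each minimum keeps a probability bounded away from zero.

ZWIETERING and AARTS [15] showed that the full parallel machine minimizes a pseudo energy instead of $\mathcal H$, and conjectured that a small enough $\alpha$ repairs this. Lowering $\alpha$ does not help in general; see TROUVÉ [14], FERRARI, FRIGESSI and SCHONMANN [4] and, for potential games, ALÓS-FERRER and NETZER [1]. For fixed $0<\alpha<1$, convergence is known for special models, such as generic chains and the two-dimensional ferromagnet [4]. The general result of MARDEN and SHAMMA [10] needs an activation probability that is exponentially small in $1/T$.

FAASSEN [3] changed the network instead of the schedule. His *gadget* at neuron $i$ consists of two hidden neurons $i',i''$, which form a triangle with $i$ whose three links have weight $K_i$. He proved that the full parallel machine is correct if $K_i>d_i/2$ for all $i$. In that mode a gadget acts like a self-coupling of strength $2K_i$. For self-couplings, OKUYAMA et al. [11] and FUKUSHIMA-KIMURA et al. [7] have sufficient conditions, one of which corresponds to $K_i>d_i/4$. These arguments use the closed form of the stationary distribution, which needs every neuron to act at every tick on current information. Hardware often meets neither requirement [12].

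So we ask whether the gadgets work without a perfect clock, and how heavy they then have to be. The answer (Theorem 1) is that Faassen's constant is exactly the right one for this purpose, although it is twice as large as his own purpose requires. The weights $K_i\ge d_i/2$ are correct under every regular schedule, and the weights $K_i=\kappa d_i$ can fail for every $\kappa<1/2$ and every $0<\alpha<1$.

Faassen also observed that his gadgets slow the machine down more and more as the connectivity grows. Theorem 2 shows that this can be avoided in the low temperature limit. With enough hidden neurons, correctness under every regular schedule costs an arbitrarily small increase of the energy barriers.

Section 2 reduces correctness to a comparison of paths. Section 3 carries out this comparison and determines the optimal weights, and Section 4 removes the damping.

## 2 Costs and heights

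In this section the schedule is regular. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend on the machine and the schedule, but not on $T\le1$.

A link $kl$ is *satisfied* in $x$ if $w_{kl}x_kx_l>0$. The *weight* of a set of links is the sum of their absolute weights. Let $E(x)$ be the weight of the unsatisfied links of $\mathcal B$, so that $\mathcal H_x=2E(x)+\mathrm{const}$. Put $\varepsilon=e^{-2/T}$.

The *stability* of an active neuron $k$ is $g=X_k(t)h$. The neuron flips with a probability between $\frac12\varepsilon^{g^+}$ and $\varepsilon^{g^+}$, and we call $g^+=\max(g,0)$ the *cost* of the flip. A *run* is a finite sequence of possible trials with given active sets, delays and flips. Its cost is the sum of the costs of its flips.

The *windows* $(X(t),\dots,X(t-D))$ form a Markov chain. Idle trials lead from any window to a constant one, and single flips connect the constant ones. So there is a unique stationary distribution $q$. We identify constant windows with configurations.

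A run from a constant window is *slow* if every flip is made by a single active neuron and is followed by $D$ idle trials. All readings in a slow run are current, and a given slow run of cost $c$ is performed with probability $\gtrsim\varepsilon^c$. Let $C(x,\xi)$ be the least cost of any run from $x$ to $\xi$.

**Lemma 1** *Let $Q$ be a set of constant windows that can be reached from every constant window by a slow run of cost zero. Let $p$ be the transition matrix of the chain watched only on $Q$. Then the expected time to reach $Q$ is $\lesssim1$, the restriction of $q$ to $Q$ is invariant for $p$, and $q(Q)\gtrsim1$. For $x,y\in Q$ and every window $\xi$,*

$$p(x,y)\lesssim\varepsilon^{C(x,y)},\qquad q(\xi)\lesssim\sum_{x\in Q}q(x)\,\varepsilon^{C(x,\xi)}. \tag{1}$$

*Proof.* From every window, $Q$ is reached within a bounded number of trials with probability $\gtrsim1$. So the expected time to reach it is at most a constant $C_0$. The invariance is standard, and so is the formula $q(\xi)=\sum_{x\in Q}q(x)N(x,\xi)$ for $\xi\notin Q$. Here $N(x,\xi)$ is the expected number of visits to $\xi$ before the return to $Q$. Summing over $\xi$ gives $q(Q)\gtrsim1$.

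Both $N(x,\xi)$ and $p(x,y)$, for $y\ne x$, are sums over walks whose inner points avoid $Q$. Erasing the loops of such a walk leaves one of finitely many self-avoiding walks. Its probability is at most $\varepsilon^{C(x,\xi)}$ or $\varepsilon^{C(x,y)}$, respectively. The loops that can be reinserted at a given point have total weight at most $C_0$. This proves (1). ∎

Now attach gadgets with $K_k>0$ and $2K_k\ge d_k$ to the neurons of a set $L$ that meets every link. A *site* is an original neuron together with its gadget, if it has one. A configuration is *settled* if the three neurons of each gadget agree.

A hidden neuron that disagrees with its original neuron has stability at most $0$. Hence Lemma 1 applies to the set $Q$ of settled configurations, which we identify with $\{-1,1\}^n$.

Let $x^k$ be $x$ with site $k$ reversed, and let $g=E(x^k)-E(x)$, so that $|g|\le d_k$. For $k\in L$ there is a slow run from $x$ to $x^k$ of cost $2K_k+\min(0,g)$:

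- if $g\le0$, flip $k,k',k''$ in this order, at costs $2K_k+g,\ 0,\ 0$
- if $g>0$, flip $k',k'',k$ in this order, at costs $2K_k,\ 0,\ 0$

For $k\notin L$ a single flip of cost $g^+$ suffices. We give the edges of the cube $Q$ the symmetric *heights*

$$b(x,x^k)=\begin{cases}2K_k+\min\big(E(x),E(x^k)\big),&k\in L,\\ \max\big(E(x),E(x^k)\big),&k\notin L.\end{cases} \tag{2}$$

The runs just described meet $Q$ only at their ends, so

$$p(x,x^k)\gtrsim\varepsilon^{\,b(x,x^k)-E(x)}. \tag{3}$$

For $x\ne y$ let $\Phi(x,y)$ be the least $\ell$ such that $x$ and $y$ are joined by a path in the cube with all heights at most $\ell$. Let $\mathcal M$ be the set of minima of $E$, and put $\Phi(y,\mathcal M)=\min_{x\in\mathcal M}\Phi(y,x)$.

The next lemma says that simultaneous flips and delays are harmless as long as they open no shortcut. Its hypothesis is a form of HAJEK's weak reversibility [9], and the tree argument is the usual one; see [2, 6].

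**Lemma 2** *Suppose that*

$$E(x)+C(x,y)\ge\Phi(x,y)\qquad\text{for all settled }x\ne y. \tag{4}$$

*Then $q(x)\asymp\varepsilon^{E(x)-\min E}$ on $Q$, and the machine is correct. From any start, the expected time to reach $\mathcal M$ is*

$$\lesssim\max_{y\notin\mathcal M}\varepsilon^{-(\Phi(y,\mathcal M)-E(y))}. \tag{5}$$

*Proof.* By the Markov chain tree theorem [6, Ch. 6], $q(r)$ is proportional to the sum, over all spanning trees on $Q$ directed towards $r$, of the product of $p$ along the tree.

Let $m_0$ be the weight of a minimum spanning tree of the cube for the heights $b$. Let $n_\ell$ be the number of components formed by the edges of height at most $\ell$. The minimum spanning tree has exactly $n_\ell-1$ edges with $b>\ell$. Any spanning tree on $Q$ has at least $n_\ell-1$ edges with $\Phi>\ell$. Integrating over $\ell$ shows that $\Phi$ sums to at least $m_0$ along any spanning tree.

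By (1) and (4), every product is therefore $\lesssim\varepsilon^{m_0-\sum_{x\ne r}E(x)}$. By (3), the minimum spanning tree attains this order. Since $q(Q)\asymp1$, the first claim follows.

By (1), the only windows that keep positive mass are those reached from some $x\in\mathcal M$ at cost zero. Consider such a run before the first flip in a gadget. The neurons outside $L$ see constant fields, and those that flip have field zero. They are pairwise non-adjacent, so every mixture of their past states is again a minimum. A first flip in the gadget at $k$ would thus cost at least $2K_k>0$. Hence the run stays in $\mathcal M$, and the machine is correct.

For (5), fix $y\notin\mathcal M$. Let $\varphi(z)$ be the probability that the chain $p$, started at $z$, reaches $y$ before $\mathcal M$. Let $e_y$ be the probability that, started at $y$, it reaches $\mathcal M$ before returning to $y$. Invariance of $q$ gives the familiar identity (cf. [8])

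$$q(y)e_y=\sum_zq(z)\varphi(z)(\varphi-p\varphi)(z)=\tfrac12\sum_{z,z'}q(z)p(z,z')\big(\varphi(z)-\varphi(z')\big)^2 .$$

On an optimal path from $y$ to $\mathcal M$, the function $\varphi$ changes by at least $1/|Q|$ along some edge. By (3), the right side is $\gtrsim\varepsilon^{\Phi(y,\mathcal M)-\min E}$. So $e_y\gtrsim\varepsilon^{\Phi(y,\mathcal M)-E(y)}$. The expected number of visits to $y$ before $\mathcal M$ is at most $1/e_y$, and each step of $p$ takes bounded expected time. Summing over $y$ gives (5). ∎

## 3 Gadgets and cuts

Once a gadget is broken, it can oscillate at no cost and push its neighbors in any direction. We will not follow these oscillations. We charge each site only for its first flip and allow it to do anything afterwards.

**The price of a run.** Consider a run of cost $c$ from a settled $x$ to a settled $y$. A site is *touched* when one of its neurons flips for the first time. Order the set $U$ of touched sites by this time, breaking ties arbitrarily. Untouched sites count as later than all others.

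For $k\in U$, call a link $kl$ of $\mathcal B$ *resisting at $k$* if it is satisfied in $x$ and $l$ is later than $k$. Let $a_k$ be the weight of these links. The links at $k$ fall into two classes, the resisting ones and the rest. Call the resisting class *major* if $a_k>d_k/2$, and otherwise call the other class major. The class that is not major is *minor*. It has weight

$$\mu_k=\min(a_k,d_k-a_k).$$

When $k$ is touched, its own gadget and all later sites are still read as in $x$, whatever the delays are. So the links of $\mathcal B$ contribute at least $2a_k-d_k$ to the stability of $k$, and a hidden neuron of the site has stability $2K_k$. The first flip therefore costs at least

$$\begin{aligned}2K_k+\min(0,2a_k-d_k)&=a_k+(2K_k-d_k)+\mu_k&&\text{if }k\in L,\\ (2a_k-d_k)^+&=a_k-\mu_k&&\text{if }k\notin L.\end{aligned}$$

Let $\mathcal C$ be the subcube of configurations that agree with $x$ outside $U$. It contains $y$. For $z\in\mathcal C$ let $\mathrm{sat}(z)$ be the weight of the satisfied links that meet $U$. Then $\widehat E=E(z)+\mathrm{sat}(z)$ does not depend on $z\in\mathcal C$.

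A link that meets $U$ and is satisfied in $x$ is resisting at exactly one end. Hence $\sum_{k\in U}a_k=\mathrm{sat}(x)$, and

$$E(x)+c\ \ge\ B:=\widehat E+\sum_{k\in U\cap L}(2K_k-d_k+\mu_k)-\sum_{k\in U\setminus L}\mu_k . \tag{6}$$

To prove (4), it suffices to show that the edges of height at most $B$ connect $\mathcal C$.

**Lemma 3** *If $L$ consists of all neurons and $2K_k\ge d_k$ for all $k$, then (4) holds.*

*Proof.* Let $x^*\in\mathcal C$ arise from $x$ by reversing the sites of $U$ whose resisting class is major. Color a link that meets $U$ *red* if it is satisfied in $x^*$, and *blue* otherwise. Let $m$ be the total red weight.

We claim that a link which is major at each of its ends in $U$ is blue. Let $k$ be its earlier end and $l$ its later end. The link is not resisting at $l$, so $l$ has not been reversed. If $k$ has been reversed, the link is resisting at $k$ and hence satisfied in $x$. If $k$ has not been reversed, the link is not resisting at $k$ and hence unsatisfied in $x$. In both cases it is unsatisfied in $x^*$.

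So every red link is minor at some end in $U$, and $m\le\sum_{k\in U}\mu_k$. By (6), $B\ge\widehat E+2K_k-d_k+m$ for each $k\in U$. By (2), the edge from $z$ to $z^k$ thus has height at most $B$ provided that

$$\max\big(\mathrm{sat}(z),\mathrm{sat}(z^k)\big)\ge d_k-m. \tag{7}$$

Let $z\in\mathcal C$ differ from $x^*$ on the set $S\ne\emptyset$. A blue link is satisfied in $z$ exactly if it lies in the cut defined by $S$. The blue weight at any $k\in U$ is at least $d_k-m$. We look for some $k\in S$ that satisfies (7).

If $S=\{k\}$, all blue links at $k$ are satisfied in $z$, and (7) holds.

If $|S|\ge2$, let $o_k$ be the blue weight between $k$ and the complement of $S$. Choose $k\in S$ with the smallest $o_k$. In $z^k$, the blue links between $k$ and $S\setminus\{k\}$ are satisfied. So are the blue links between $S\setminus\{k\}$ and the complement of $S$, and these weigh at least $o_k$. Hence $\mathrm{sat}(z^k)$ is at least the whole blue weight at $k$, and (7) holds again.

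By induction on $|S|$, every $z\in\mathcal C$ is joined to $x^*$ by edges of height at most $B$. ∎

**Lighter gadgets fail.** Fix $0<\kappa<1/2$ and $0<\alpha<1$. We build a machine on five neurons, depending only on $\kappa$, and give it gadgets with $K_i=\kappa d_i$. Choose $\beta\ge5$ with $2\kappa(\beta+4)\le\beta$, and put

$$w_{12}=-2,\qquad w_{13}=w_{23}=\beta,\qquad w_{45}=J,$$

$$w_{14}+w_{15}=w_{24}+w_{25}=2,\qquad w_{34}+w_{35}=-3 .$$

By splitting the last three sums into terms of opposite signs, we can give $d_1$ and $d_2$ any value $\ge\beta+4$, and $d_3$ any value $\ge2\beta+3$. We do this so that

$$2K_1=2K_2=\beta,\qquad 2K_3=\lambda:=5\beta .$$

Then we take $J$ so large that the following three statements hold:

- all minima have $x_4=x_5$
- in a settled configuration with $x_4\ne x_5$, neuron 5 flips at cost zero (this is possible because $2\kappa<1$)
- a run from a settled configuration with $x_4=x_5$ costs at least $\lambda$ if it touches site 4 or 5

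By the global sign symmetry we may describe configurations with $x_4=x_5=1$. Then

$$\mathcal H_x=2x_1x_2-\beta(x_1+x_2)x_3-2(x_1+x_2)+3x_3-J,$$

and the fields from the links of $\mathcal B$ are

$$h_1=\beta x_3+2-2x_2,\qquad h_2=\beta x_3+2-2x_1,\qquad h_3=\beta(x_1+x_2)-3 .$$

Let $\mathcal P$, $\mathcal Y$ and $\mathcal Z$ consist of the following settled configurations $(x_1,x_2,x_3)$ and their global negatives:

$$\mathcal P:\ (+,+,+),\qquad\mathcal Y:\ (-,-,-),\qquad\mathcal Z:\ (+,-,-),\ (-,+,-).$$

The energy $\mathcal H_x+J$ is $1-2\beta$ on $\mathcal P$ and $3-2\beta$ on $\mathcal Y$. It is at least $-5$ on the other configurations with $x_4=x_5$. So $\mathcal P$ is the set of minima.

If $x_3=1$, a settled site $i\in\{1,2\}$ with $x_i=-1$ flips at cost zero. In $(+,+,-)$, neuron 1 flips at cost zero. Hence Lemma 1 applies with $Q=\mathcal P\cup\mathcal Y\cup\mathcal Z$.

We need two cheap runs, each of which meets $Q$ only at its ends.

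- From $\mathcal Z$, reversing the positive one of the sites 1, 2 leads to $\mathcal Y$ at cost $4$.
- From $\mathcal P$, flip $1',1'',2',2''$ at total cost $2\beta$. Neurons 1 and 2 now both have stability $0$, and we flip them in the same trial. Then flip neuron 3 at cost $\lambda-2\beta-3$, and settle its gadget. This leads to $\mathcal Y$ at total cost $\lambda-3$.

For lower bounds, consider a run from $Q$ that leaves the sites 4 and 5 untouched. Touching site 3 always costs at least $\lambda-2\beta-3\ge\beta$. While site 3 is untouched and $x_3=-1$, touching a site $i\in\{1,2\}$ with $x_i=-1$ costs at least $\beta$, since $-h_i\ge\beta-4>0$. From $x_3=-1$, touching site 3 costs at least $\lambda$ unless it reads $x_1=x_2=1$, in which case it costs at least $\lambda+3-2\beta$. Together with the bound for the sites 4 and 5 this gives

$$C(\mathcal P\cup\mathcal Y,\mathcal Z)\ge\beta,\qquad C(\mathcal Y,\mathcal P)\ge\lambda,\qquad C(\mathcal Z,\mathcal P)\ge\lambda+3-\beta .$$

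In the chain $p$, the stationary flow out of a set equals the flow into it. Applied to $\mathcal Z$ and then to $\mathcal P$, this yields

$$q(\mathcal Z)\,\varepsilon^4\lesssim\varepsilon^\beta,\qquad q(\mathcal P)\,\varepsilon^{\lambda-3}\lesssim\varepsilon^\lambda+q(\mathcal Z)\,\varepsilon^{\lambda+3-\beta}\lesssim\varepsilon^{\lambda-1}.$$

So $q(\mathcal Z)$ and $q(\mathcal P)$ tend to $0$. Every flip out of $\mathcal Y$ has positive cost, and (1) shows that $q(\mathcal Y)\to1$. The machine converges to configurations that are not minima.

**The full parallel case.** For $\alpha=1$, a machine with weight matrix $W$ has the stationary distribution [3, 15]

$$q_x\ \propto\ \prod_k2\cosh\big((Wx)_k/T\big)=\sum_s\exp(s^TWx/T).$$

We apply this to the enlarged machine. As in [3], the gadget at $i$ contributes to the bilinear form a hexagon in which $x_i$ and $s_i$ are opposite corners. Its maximal value is $6K_i$ if $x_i=s_i$, and $2K_i$ otherwise. So in the limit the original neurons show exactly those $x$ that occur in a maximizer of

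$$F(x,s)=s^TWx-4\sum_{i\in S}K_i,\qquad S=\{i:x_i\ne s_i\}. \tag{8}$$

Put $M=\max_zz^TWz$, $u=(x+s)/2$ and $v=(x-s)/2$. Then $s^TWx=u^TWu-v^TWv$, and $v$ is supported on $S$.

For a graph $G$ with at least one edge, let $\mathrm{mc}(G)$ be the minimum, over all nonnegative edge weights of total $1$, of the weight of a maximum cut. This is the reciprocal of the fractional cut covering number studied by ŠÁMAL [13]. Define

$$\kappa(G)=\tfrac12\big(1-\mathrm{mc}(G)\big).$$

By the minimax theorem there is a random $\eta\in\{-1,1\}^n$ that cuts every edge with probability at least $\mathrm{mc}(G)$. A random global sign makes $\mathbb E\eta_i=0$. On every edge we have $0\le1+\mathbb E\eta_i\eta_j\le4\kappa(G)$.

Suppose that all links of $\mathcal B$ are edges of $G$. The random configuration $z_i=u_i+\eta_iv_i$ satisfies $\mathbb E\,z^TWz\le M$. Therefore

$$s^TWx-M\le-\sum_{i,j}w_{ij}v_iv_j(1+\mathbb E\eta_i\eta_j)\le4\kappa(G)\sum_{i\in S}d_i,$$

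and so

$$F(x,s)-M\le4\sum_{i\in S}\big(\kappa(G)d_i-K_i\big). \tag{9}$$

If $K_i>\kappa(G)d_i$ for all $i$, the maximizers of $F$ are exactly the pairs $(x,x)$ with $x\in\mathcal M$.

Conversely, let $-W$ be a weighting that attains $\mathrm{mc}(G)$, and let $K_i=\kappa d_i$ with $\kappa<\kappa(G)$. Then $\sum_id_i=2$ and $M=2(2\,\mathrm{mc}(G)-1)$. The pair $x=(1,\dots,1)$, $s=-x$ gives $F-M=8(\kappa(G)-\kappa)$, which is the largest value that (9) allows. So in every maximizer, $S$ contains all $i$ with $d_i>0$. For such pairs $F=-x^TWx+\mathrm{const}$, and hence $x$ is a *maximum* of $\mathcal H$.

A random balanced bipartition shows that $\mathrm{mc}(G)\ge\lfloor n^2/4\rfloor/\binom n2>1/2$, with equality in the first step for the complete graph. Thus $\kappa(G)<1/4$, and $\sup_G\kappa(G)=1/4$. The following theorem collects the results of this section.

**Theorem 1** *Attach a gadget of weight $K_i$ to every neuron $i$ of a Boltzmann machine $\mathcal B$.*

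*i) If $K_i>0$ and $K_i\ge d_i/2$ for all $i$, the machine is correct under every regular schedule. The settled copy of each $x$ has stationary probability $\asymp\exp(-(\mathcal H_x-\min\mathcal H)/T)$.*

*ii) For every $0<\kappa<1/2$ there is a machine $\mathcal B$ with five neurons such that, with $K_i=\kappa d_i$ and any $0<\alpha<1$, the stationary probability of the minima in the $\alpha$-machine tends to $0$ as $T\to0$.*

*iii) If the links of $\mathcal B$ are edges of $G$ and $K_i>\kappa(G)d_i$ for all $i$, the full parallel machine is correct. For every $0\le\kappa<\kappa(G)$ there are weights on $G$ for which, with $K_i=\kappa d_i$, it converges to the maxima of $\mathcal H$. The best constant valid for all graphs is $1/4$.*

## 4 Interpretation and Removal of the Damping

For $1/4\le\kappa<1/2$, the enlarged machine of part ii) is correct when run sequentially and when run in full parallel, but at no activation level in between. Its energy and its pseudo energy have the same minima, and so does every convex combination of the two. Thus the conjecture of Aarts and Zwietering, in the form quoted in [3], fails even when both ends of their interpolation are right.

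Faassen's simulations suggested that at degree 100 his weights could be scaled down only to about $0.8$ of their size. By part iii), the factor $1/2$ is always enough for the limit distribution. The measured factor must therefore reflect the finite cooling time.

Part i) says nothing in favor of the speed. Take the complete graph with all weights $1$. The sequential machine descends to a minimum without any barrier. With gadgets of weight $K_i\ge d_i/2$, every flip out of a most balanced settled configuration costs at least $n-3$. So the machine waits there for a time $\gtrsim e^{2(n-3)/T}$. This is the damping described in [3].

To avoid it, we first show that neurons of large degree need no gadget if their neighbors have one.

**Lemma 4** *If $L$ meets every link and $K_k\ge d_k$ for all $k\in L$, then (4) holds.*

*Proof.* We keep the notation that led to (6), and write $U_0=U\cap L$ and $R=U\setminus L$. There are no links inside $R$. Let $w(f,V)$ denote the weight of the links between a site $f$ and a set $V$.

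For $f\in R$, let $\sigma_f$ and $\nu_f$ be the weights of the links from $f$ to untouched sites that are satisfied and unsatisfied in $x$, respectively. Then $a_f\le\sigma_f+w(f,U_0)$ and $d_f-a_f\le\nu_f+w(f,U_0)$. So every $z\in\mathcal C$ satisfies

$$\mathrm{sat}(z)\ge\sum_{f\in R}\min(\sigma_f,\nu_f)\ge\sum_{f\in R}\mu_f-\sum_{k\in U_0}d_k .$$

Since $2K_k-d_k\ge d_k$, this gives $E(z)\le B$. Hence all edges of $\mathcal C$ in the directions of $R$ have height at most $B$.

Now fix $k\in U_0$ and arbitrary values on $V=U_0\setminus\{k\}$. We will choose $z_k$ and the values on $R$ so that

$$\mathrm{sat}(z)\ge d_k-\mu_k+\sum_{f\in R}\mu_f-\sum_{l\in V}d_l . \tag{10}$$

By (2) and (6), the edge from $z$ to $z^k$ then has height at most $B$. Together with the edges in the directions of $R$, these edges connect $\mathcal C$.

Put $z_k=x_k$ if the resisting class at $k$ is major, and $z_k=-x_k$ otherwise. This satisfies all major links from $k$ to untouched sites. For $f\in R$ there are three cases.

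- *There is a link $kf$ that is major at $k$ and resisting at $f$.* Then it is satisfied in $x$ and not resisting at $k$, so $z_k=-x_k$. Put $z_f=-x_f$. This satisfies $kf$, and also links from $f$ to untouched sites of weight $\nu_f\ge d_f-a_f-w(f,V)$.
- *There is a link $kf$ that is major at $k$ and not resisting at $f$.* Either it is resisting at $k$ and $z_k=x_k$, or it is unsatisfied in $x$ and $z_k=-x_k$. Put $z_f=x_f$. This satisfies $kf$, and also links from $f$ to untouched sites of weight $\sigma_f\ge a_f-w(f,V)$.
- *No major link at $k$ ends in $f$.* Choose $z_f$ so that at least half of the weight at $f$, that is $d_f/2\ge\mu_f$, is satisfied.

The satisfied major links at $k$ now weigh at least $d_k-\mu_k-w(k,V)$. Each $f\in R$ contributes further satisfied links of weight at least $\mu_f-w(f,V)$, and no link is counted twice. The subtracted terms add up to at most $\sum_{l\in V}d_l$. This proves (10). ∎

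The same gadgets work in full parallel mode. In (8) the sum now runs over $S\cap L$. Every link inside $S$ has an end in $S\cap L$, so $|v^TWv|\le2\sum_{k\in S\cap L}d_k$. Hence

$$F(x,s)=\tfrac12\big(x^TWx+s^TWs\big)-2v^TWv-4\sum_{k\in S\cap L}K_k\le\tfrac12\big(x^TWx+s^TWs\big)\le M .$$

Equality forces $x\in\mathcal M$, and it holds for $s=x\in\mathcal M$.

**Gadgets on the links.** Fix $\delta>0$. Replace each link $ij$ of $\mathcal B$ by $N_{ij}=\lceil8|w_{ij}|/\delta\rceil$ new neurons $e$, which we call *relays*, with

$$w_{ie}=|w_{ij}|/N_{ij},\qquad w_{ej}=w_{ij}/N_{ij}.$$

This is the classical decoration of an Ising bond [5], applied to small pieces of the bond. The relays meet every link of the new machine. Each relay gets a gadget of weight $K_e=d_e$, so that $2K_e\le\delta/2$. The original neurons get none. Call the result $\mathcal B_\delta$.

If $ij$ is satisfied, a relay can satisfy both of its links. Otherwise it satisfies exactly one of them. So the unsatisfied weight $E'$ of the decorated machine obeys

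$$\min_rE'(x,r)=E(x),$$

where $r$ ranges over the states of the relays. By Lemmas 2 and 4 and the computation above, $\mathcal B_\delta$ is correct under every regular schedule and in full parallel mode.

It remains to bound the heights. Let $\Gamma$ be the *critical depth* of $\mathcal B$ [9]. It is the least number such that from every $x$ some path of single flips leads to a minimum while the energy stays at most $\mathcal H_x+\Gamma$. From the worst start, the sequential machine needs an expected time $e^{(\Gamma+o(1))/T}$ to reach a minimum [2].

Start $\mathcal B_\delta$ in a settled configuration $y=(x,r)$. First move the relays one by one to optimal states. This does not increase $E'$, so the heights are at most $E'(y)+\delta/2$.

Then imitate a path in $\mathcal B$ from $x$ to a minimum along which $E\le E(x)+\Gamma/2$. Before neuron $i$ is flipped, set each relay next to $i$ so that its link to its other original neighbor is satisfied. This state is optimal for the relay for both values of $x_i$. So these moves leave $E'$ unchanged, and the relays are still optimal after the flip of $i$.

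All heights on the resulting path are at most $E'(y)+(\Gamma+\delta)/2$. Since $\varepsilon=e^{-2/T}$, the bound (5) becomes $e^{(\Gamma+\delta)/T}$. We have proved the following.

**Theorem 2** *Let $\mathcal B$ be a Boltzmann machine with $n$ neurons and critical depth $\Gamma$.*

*i) Gadgets with $K_k>0$ and $K_k\ge d_k$ on any set of neurons that meets every link make the machine correct, both under every regular schedule and in full parallel mode.*

*ii) For every $\delta>0$, the machine $\mathcal B_\delta$ has $n+3\sum_{i<j}\lceil8|w_{ij}|/\delta\rceil$ neurons and is correct in the same cases.*

*iii) Under every regular schedule and from any start, $\mathcal B_\delta$ reaches a minimum of $\mathcal H$ in expected time $O(e^{(\Gamma+\delta)/T})$ as $T\to0$. The constant depends on $\mathcal B_\delta$ and on the schedule.*

One relay per link already gives $\delta=8\max|w_{ij}|$, whatever the degrees are. On the complete graph with unit weights, the time $\gtrsim e^{2(n-3)/T}$ found above is replaced by $O(e^{8/T})$.

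## 5 Conclusion

Faassen's triangles protect a Boltzmann machine against every regular schedule, including missed ticks and bounded delays, and his constant $1/2$ is exactly what this protection requires. With a perfect clock and no delays, the exact constant is $(1-\mathrm{mc}(G))/2$ on the graph $G$. Placing the triangles on small pieces of the links keeps the protection. Under regular schedules it then raises the exponent of the search time by at most a prescribed $\delta$. Like the original construction, this one is computed locally from the weights.

All our estimates concern a fixed machine as $T\to0$. The hidden constants may grow quickly with the number of neurons, so we make no claim about speedups under the short cooling schedules simulated in [3]. We have also not determined the optimal constant in Theorem 2 i), or the least number of hidden neurons needed for a given $\delta$.
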